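# Exactly one burden-sharing rule guarantees stationary equilibria in time-varying constrained network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider proximal network games with compact convex strategy sets, a time-varying network and time-varying affine coupling constraints. The agents are myopic, and prices enforce the constraints at every step. A persistent equilibrium need not exist, so we look for a stationary one: an equilibrium path that is a fixed function of the history of the data. Let the network be stationary, ergodic, row stochastic with self-loops, and strongly connected on average. We prove that exactly one stationary rule for sharing the burden of the constraints yields such an equilibrium in every game. It charges each agent in inverse proportion to its expected future influence, and under it every trajectory approaches a stationary equilibrium. For general smooth games in dimension at least two with large quadratic adjustment costs, we show that existence under all stationary constraints is equivalent to monotonicity. For arbitrary switching among finitely many strongly connected networks, we characterize the weights that make the residuals vanish whenever a persistent equilibrium exists. Outside a degenerate case, computing such weights from the networks takes a logarithmic look-ahead, whose constant we determine.

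## I. Introduction

### A. Motivation: Sharing constraints in a changing environment

In a proximal network game, each agent balances a private cost against the distance from a weighted average of its neighbors' strategies. Shared resources add coupling constraints. A coordinator enforces them through a price, which each agent multiplies by its share of the burden. In a static game any positive shares will do, since Rosen's theorem [2] provides a normalized equilibrium for each choice.

Cenedese, Belgioioso, Grammatico and Cao [1] let both the network and the constraints vary. They take the shares from the Perron–Frobenius (PF) eigenvector of the current network and seek a *persistent* equilibrium, that is, a single profile that solves all sufficiently late games. They show that there may be none, assume that there is one, and single out existence as a main open question.

When the data keep fluctuating, it is natural to let the equilibrium fluctuate with them. We ask when such an equilibrium exists, whether the agents reach it, and how the answers depend on the shares.

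### B. Literature overview: Time-varying games and random fixed points

Proximal dynamics without coupling constraints were studied on switching doubly stochastic networks in [3], and on row stochastic ones, with a modified update, in [4]. These results, like [1] and [5], require a common fixed point. In [6] the network varies but the game does not. The tracking bounds of [7] concern strongly monotone games whose equilibria move slowly.

Without a common fixed point, Hermer, Luke and Sturm [8] prove convergence in law for i.i.d. maps that are averaged in one Euclidean norm and have an invariant measure. They also show that the ergodic invariant measures are translates of each other. Stationary ergodic iterations with a common fixed point are treated in [9]. On directed networks a common Euclidean norm is generally unavailable. Brouwer's theorem is no substitute, because it fails for random dynamical systems [10].

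We borrow several tools. The weights that we single out form an absolute probability process in the sense of Touri and Nedić [11], who use such processes to build supermartingales for linear averaging; see [12] for constrained consensus. For a fixed matrix, it is known from temporal-difference learning that projecting with weights other than the stationary distribution can be unstable [13]. Our counterexamples use the obstruction behind Tsirelson's equation [14] and Loynes' construction of stationary queues [15].

### C. Paper contribution

1. In a stationary ergodic environment, we identify a rule under which every game has a stationary equilibrium and every trajectory approaches one. No persistent equilibrium, strong convexity or slow variation is assumed. Under **every other** stationary rule, some game has no stationary equilibrium (Theorem 1).
2. For general smooth games in dimension at least two with large adjustment costs, we show that monotonicity is necessary for stationary equilibria to exist under all stationary constraints (Theorem 2). In static games, monotonicity serves uniqueness and computation, and existence does not need it.
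3. For arbitrary switching in a finite set of strongly connected networks, we give a necessary and sufficient condition on the shares for vanishing residuals. We derive from it a sharp look-ahead threshold (Theorem 3).

To our knowledge these characterizations are new. They concern equilibrium paths, along which prices clear the constraints at each step. The algorithm of [1] is a different iteration, which we do not analyze.

## II. Notation

### A. Basic notation

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. A profile is $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^{Nn}$. For $A\in\mathbb R^{N\times N}$ we write $Ax$ for $(A\otimes I_n)x$. The all-ones vector is $\mathbf 1$. For a positive $w\in\mathbb R^N$, set $\langle x,y\rangle_w=\sum_iw_ix_i^\top y_i$, with norm $\|\cdot\|_w$. The PF eigenvector of an irreducible row stochastic $A$ is the probability vector $q$ with $A^\top q=q$. The projection of $\mathbb R$ onto $[-1,1]$ is denoted by $\mathrm{clip}$.

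### B. Operator-theoretic notation and facts

The indicator function of a set $\Omega$ is $\iota_\Omega$. We use two facts about Hilbert spaces [17].

- The proximal map $R$ of a proper, convex, lower semicontinuous function is firmly nonexpansive: $\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle$.
- (Browder) A nonexpansive self-map of a nonempty, bounded, closed, convex set has a nonempty, closed, convex set of fixed points.

## III. Mathematical setup and problem formulation

### A. Mathematical formulation

We use the model of [1].

**Standing Assumption 1 (Costs).** Agent $i$ has the cost $J_i(y,z)=\bar f_i(y)+\frac12\|y-z\|^2$. The function $\bar f_i=f_i+\iota_{\Omega_i}$ is convex and lower semicontinuous, with nonempty compact domain $\Omega_i\subset\mathbb R^n$. □

**Standing Assumption 2 (Constraints).** Let $\Omega=\prod_i\Omega_i$ and $C(k)=[C_1(k),\dots,C_N(k)]$. For every $k$, the set $\mathcal X(k)=\{x\in\Omega: C(k)x\le c(k)\}$ meets the relative interior of $\Omega$. □

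This is Slater's condition for affine constraints. It allows equalities, which our counterexamples use.

**Standing Assumption 3 (Network).** Every $A(k)=[a_{ij}(k)]$ is row stochastic with positive diagonal. □

Given the network, a *game* is a choice of $n$, of the costs and of the constraints.

### B. Primal–dual characterization

At time $k$ the burden is shared according to a positive probability vector $w(k)$. Agent $i$ pays the price $\sigma(k)/w_i(k)$, so its share $\alpha_i(k)$ in [1] is proportional to $1/w_i(k)$. Each agent best responds to the last strategies it has observed, and the price clears the constraints:

$$
\begin{aligned}
&x_i(k)=\operatorname*{argmin}_y\ J_i\Big(y,\sum_ja_{ij}(k)x_j(k-1)\Big)+\frac{\sigma(k)^\top C_i(k)y}{w_i(k)},\\
&0\le\sigma(k)\ \perp\ c(k)-C(k)x(k)\ge0 .
\end{aligned}\tag{1}
$$

By [18, Thms. 28.2 and 28.3], these are necessary and sufficient optimality conditions for a strongly convex program. Hence (1) holds for some price if and only if $x(k)=T_k(x(k-1))$, where

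$$
T_k(x):=\operatorname*{argmin}_{y\in\mathcal X(k)}\ \sum_iw_i(k)\bar f_i(y_i)+\tfrac12\|y-A(k)x\|_{w(k)}^2 .\tag{2}
$$

In particular, the path does not depend on how the prices are computed.

**Definition 1 (Persistent equilibrium).** A deterministic profile $\bar x$ is a persistent equilibrium if $T_k(\bar x)=\bar x$ for all large $k$ (almost surely, when the data are random). □

The strategy profile of a persistent normalized equilibrium of [1] has this property. Conversely, such an $\bar x$ is a persistent generalized network equilibrium in the sense of [1].

### C. Equilibrium concept in a stationary environment

An *environment* is a stationary ergodic process $(e_k)_{k\in\mathbb Z}$ with values in a Polish space. Constant, periodic, i.i.d. and irreducible finite Markov data are all covered. To allow shocks that affect only the constraints, let $(\xi_k)_{k\in\mathbb Z}$ be i.i.d., uniform on $(0,1)$ and independent of $e$.

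Let $\mathcal F_k$ be generated by $(e_l,\xi_l)_{l\le k}$. We call a process *stationary* if its value at time $k$ is a fixed measurable function of $(e_k,\xi_k,e_{k-1},\xi_{k-1},\dots)$. Thus stationary processes are causal.

**Assumption 4 (Stationary data).** The process $(C(k),c(k))$ is stationary. The network $A(k)$ and the rule $w(k)$ are stationary and depend on $e$ alone. The matrix $\mathbb EA(0)$ is irreducible. □

The individual networks need not be connected.

**Definition 2 (Stationary equilibrium).** A stationary equilibrium is a stationary process $\bar x$ with $\bar x(k)=T_k(\bar x(k-1))$ almost surely for all $k\in\mathbb Z$. □

Such an equilibrium is determined by the history of the data, with no initial condition and no further randomness. The persistent equilibria are exactly the constant ones.

### D. The influence of an agent

**Lemma 1.** Under Assumption 4, almost surely

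$$\lim_{m\to\infty}A(m)\cdots A(k+1)=\mathbf 1\pi(k)^\top\tag{3}$$

for a positive probability vector $\pi(k)$. Moreover, $w^\star(k):=\mathbb E[\pi(k)\mid\mathcal F_k]$ is the only rule that satisfies

$$\mathbb E[A(k+1)^\top w(k+1)\mid\mathcal F_k]=w(k).\tag{4}$$

*Proof.* See Appendix A. ∎

The entry $\pi_i(k)$ is the weight of agent $i$'s present strategy in the consensus that pure averaging would eventually reach. It depends on the future networks, and $w_i^\star(k)$ is its forecast.

## IV. Existence and convergence results

### A. Stationary networks

**Theorem 1.** Fix a network process and a rule $w$ as in Assumption 4, and consider games with stationary constraints. The following are equivalent.

(i) $w=w^\star$ almost surely.

(ii) Every game has a stationary equilibrium.

(iii) In every game that has a persistent equilibrium, $x(k)$ converges in probability, from every $x(0)$, to a random element of the set of persistent equilibria.

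If (i) holds, the stationary equilibria of any game are the processes $\bar x+\mathbf 1\otimes v$ with $v\in\mathcal K$, where $\bar x$ is one of them and $\mathcal K\subset\mathbb R^n$ is compact and convex. For every $x(0)$ there is a random $v\in\mathcal K$ such that

$$\|x(k)-\bar x(k)-\mathbf 1\otimes v\|_{w(k)}\to0\quad\text{almost surely.}\tag{5}$$

If (i) fails, then (ii) and (iii) already fail for games with $f_i=0$ and $n\le2$.

*Proof.* See Appendices B and C. ∎

The rule $w^\star$ does not depend on the costs or the constraints, and (4) makes it easy to check.

- If $e$ is i.i.d. and $A(k)$ is a function of $e_k$, then $w^\star$ is the PF eigenvector of $\mathbb EA(0)$.
- If $e$ is a finite Markov chain with transition probabilities $p_{st}$ and $A(k)=A_{e_k}$, then $w^\star(k)=w_{e_k}$, where the probability vectors $w_s$ solve $w_s=\sum_tp_{st}A_t^\top w_t$.
- If each $A(k)$ is irreducible, its PF eigenvector $q(k)$ equals $w^\star(k)$ if and only if it is constant. Indeed, (4) would make $q$ a bounded stationary martingale, whose increments must vanish.

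For a constant network, $w^\star=q$, so the shares must satisfy $\alpha_i\propto1/q_i$. The choice $\alpha_i=q_i$ of [1] agrees with this only in the doubly stochastic case.

By (5), under $w^\star$ a persistent equilibrium exists if and only if $x(k)-x(k-1)\to0$ in probability. The reason is that $\bar x(k)-\bar x(k-1)$ has a law independent of $k$.

### B. General games

Now let the agents have arbitrary $C^2$ costs $\phi_i(x)$, convex in $x_i$, with pseudo-gradient $F=\mathrm{col}((\nabla_{x_i}\phi_i)_i)$. Fix constant weights $w$. At time $k$, agent $i$ also pays the adjustment cost $\frac1{2\tau}\|x_i-x_i(k-1)\|^2$. The normalized equilibria of this stage game are the points $x(k)\in\mathcal X(k)$ such that

$$\langle x(k)+\tau F(x(k))-x(k-1),\,y-x(k)\rangle_w\ge0\quad\text{for all }y\in\mathcal X(k).\tag{6}$$

For constant constraints, Rosen's theorem gives a constant solution of (6), whatever $F$ is.

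**Theorem 2.** Let $Nn\ge2$ and let $\Omega$ have nonempty interior.

(a) Suppose that $\langle F(x)-F(y),x-y\rangle_w\ge0$ for all $x,y\in\Omega$. Then (6) has a stationary solution for every $\tau>0$, every environment and all stationary constraints.

(b) Otherwise, for every sufficiently small $\tau>0$, there are a finite Markov environment and constraints, determined by its current state, for which (6) has no stationary solution.

*Proof.* See Appendix D. ∎

Part (a) follows quickly from Browder's theorem. The substance is part (b).

### C. Arbitrary switching

We now replace Assumption 4 by a deterministic one.

**Assumption 5 (Switching data).** The matrices $A(k)$, $k\ge1$, belong to a finite set $\mathcal A$ of irreducible row stochastic matrices with positive diagonal. The weights and the constraints are arbitrary sequences. □

The limit (3) exists for every such sequence. We call the weights *settling* if, in every game that has a persistent equilibrium and from every $x(0)$, the residual $x(k)-x(k-1)$ tends to zero.

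Let $\Pi$ be the set of vectors $\pi(0)$ generated by all sequences in $\mathcal A$, and let $S=\mathrm{span}(\Pi-\Pi)$. Each $A^\top$ with $A\in\mathcal A$ maps $\Pi$ into $\Pi$, and hence $S$ into $S$. Define the joint spectral radius

$$\varrho=\lim_{l\to\infty}\varrho_l^{1/l}=\inf_{l\ge1}\varrho_l^{1/l},\qquad \varrho_l=\max_{A_1,\dots,A_l\in\mathcal A}\big\|A_1^\top\cdots A_l^\top|_S\big\| .$$

Then $\varrho<1$ (Appendix E). We have $\varrho>0$ if, for instance, $\mathcal A$ contains an invertible matrix and its members have no common PF eigenvector.

A rule has *look-ahead* $L(k)$ if $w(k)$ is a function of $k$ and of $A(1),\dots,A(k+L(k))$.

**Theorem 3.** Let Assumption 5 hold.

(a) The weights are settling if and only if $\sum_k\|w(k)-\pi(k)\|^2<\infty$.

(b) Let $\varrho>0$ and $\ell\ge0$. There is a rule with look-ahead $\lceil\ell\ln k\rceil$ that is settling for all sequences in $\mathcal A$ if and only if

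$$\ell>\frac1{2\ln(1/\varrho)} .$$

*Proof.* See Appendix E. ∎

So when $\varrho>0$, no rule based on the past and present networks is always settling. This obstruction is specific to myopic agents. If the agents accept a prescribed inertia, then weights of push-sum type [19], which use only the past, suffice.

**Proposition 1.** Let Assumption 5 hold. Set $h(0)=\mathbf 1/N$ and

$$h(k)=A(k)^\top h(k-1),\qquad w(k)=h(k-1),\qquad\theta_i(k)=\frac{h_i(k-1)}{2-h_i(k)} .$$

Add $\frac{1-\theta_i(k)}{2\theta_i(k)}\|y-x_i(k-1)\|^2$ to the cost in (1). The persistent equilibria for $w$ are unchanged. If one exists, then $\sum_k\|x(k)-x(k-1)\|^2<\infty$.

*Proof.* See Appendix E. ∎

## V. Example

Example 2 of [1] has two agents, with $f_i(y)=\frac12(y-i)^2$. Its networks are $A_s=\mathbf 1q_s^\top$, where $q_1=(\frac12,\frac12)$ and $q_2=(\frac13,\frac23)$. Take $\Omega_i=[0,3]$, and let the network switch with probability $p\in(0,1]$ at each step.

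Without coupling constraints there is no persistent equilibrium. The stationary equilibrium is

$$\bar x_i(k)=\frac i2+\sum_{l\ge0}2^{-l-2}m_{k-l},$$

where $m_k=\frac32$ in mode 1 and $m_k=\frac53$ in mode 2.

Here $\pi(k)$ is the PF eigenvector of $A(k+1)$. Hence $w^\star=(1-p)q_1+pq_2$ in mode 1, and symmetrically in mode 2. If the networks alternate, the correct weights are those of the network that is *not* in use.

To see the effect of other weights, keep $A_2$ fixed, set $f_i=0$ and impose $x_2=2x_1$. Near the origin, each step multiplies the profile by $25/27$ when $w=q_2$. The shares $\alpha=q_2$ correspond to $w=(\frac23,\frac13)$, and the factor becomes $10/9$.

## VI. Conclusion and outlook

A static game has a normalized equilibrium for every division of the burden. For myopic agents in a stationary ergodic environment, only one stationary division keeps this guarantee in all proximal network games, and the same division gives convergence.

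Our non-existence results concern equilibria determined by the history of the data, and they use constraints whose directions vary. It remains open which rules guarantee existence when $C$ is fixed and only the capacities $c(k)$ fluctuate. It is also open whether rules that observe the strategies can avoid the look-ahead in Theorem 3.

## Appendix

### A. Preliminaries

*Proof of Lemma 1.* The convergence in (3) is known [16], and we recall the argument. By ergodicity, every edge of $\mathbb EA(0)$ appears infinitely often. The diagonals are positive, so almost surely $A(m)\cdots A(k+1)$ is entrywise positive for large $m$.

Hence, for some $L$ and $\eta>0$, all entries of $A(l+L)\cdots A(l+1)$ are at least $\eta$ with positive probability. This then happens for infinitely many $l$. Each such factor multiplies the spread $\max_iz_i-\min_iz_i$ of a vector by at most $1-\eta$, which proves (3). Also $\pi(k)^\top=\pi(m)^\top A(m)\cdots A(k+1)$ is positive.

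Since $\pi(k)=A(k+1)^\top\pi(k+1)$, the rule $w^\star$ satisfies (4). Conversely, iterating (4) gives

$$w(k)=\mathbb E[A(k+1)^\top\cdots A(m)^\top w(m)\mid\mathcal F_k],$$

and the bounded integrand tends to $\pi(k)$ as $m\to\infty$. ∎

**Lemma 2.** Let $d=x-y$ and $d^+=T_k(x)-T_k(y)$. Then

$$\|d^+\|_{w(k)}^2+\sum_{i,j}w_i(k)a_{ij}(k)\|d_i^+-d_j\|^2\le\|d\|^2_{A(k)^\top w(k)} .\tag{7}$$

*Proof.* We drop $k$. The map $T$ is $A$ followed by a proximal map for $\langle\cdot,\cdot\rangle_w$, so $\|d^+\|_w^2\le\langle d^+,Ad\rangle_w$. The double sum equals $\|d^+\|_w^2-2\langle d^+,Ad\rangle_w+\|d\|_{A^\top w}^2$. ∎

When $d(k)$ is the difference of two trajectories, we write

$$V(k)=\|d(k)\|^2_{w(k)},\qquad D(k)=\sum_{i,j}w_i(k)a_{ij}(k)\|d_i(k)-d_j(k-1)\|^2 .$$

The next lemma is the source of all our non-existence results. Its second half is a version of Tsirelson's argument [14].

**Lemma 3.** Let $(\eta_j)_{j\in\mathbb Z}$ be i.i.d. and independent of a $\sigma$-field $\mathcal E$. Let $\mathcal G_j$ be generated by $\mathcal E$ and $(\eta_l)_{l\le j}$. Let the signs $\psi_j=\psi(\eta_{j-1},\eta_j)\in\{\pm1\}$ satisfy $|\mathbb E[\psi_1\psi_2\psi_3\mid\eta_0,\eta_3]|\le\lambda$ for a constant $\lambda<1$, and let $p>0$. Then no real $(\mathcal G_j)$-adapted process $(s_j)_{j\in\mathbb Z}$ satisfies both of the following for all $j$:

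(a) $\mathbb P(|s_j|=1\mid\mathcal G_{j-1})\ge p$;

(b) $s_j=\psi_js_{j-1}$ whenever $|s_{j-1}|=1$.

*Proof.* Conditions (a) and (b) give $\mathbb P(|s_j|\ne1)\le(1-p)\mathbb P(|s_{j-1}|\ne1)$ for all $j\in\mathbb Z$. So $|s_j|=1$ almost surely, and $s_0=s_{-3M}\prod_{-3M<l\le0}\psi_l$ for every $M$.

Fix $m<M$. Condition on $\mathcal G_{-3M}$, on all $\eta_{3l}$, and on $\eta_{-3m},\dots,\eta_0$. The $M-m$ products $\psi_{3l+1}\psi_{3l+2}\psi_{3l+3}$ with $-M\le l<-m$ are then independent, with means of modulus at most $\lambda$. All other factors are fixed. Therefore

$$\big|\mathbb E[s_0\mid\mathcal E,\eta_{-3m},\dots,\eta_0]\big|\le\lambda^{M-m}.$$

Letting $M\to\infty$ shows that the left side is zero. As $m\to\infty$ it tends to $|s_0|=1$ by martingale convergence, a contradiction. ∎

### B. Proof of Theorem 1: consequences of (i)

Assume (4). The process $(e,\xi)$ is ergodic, since $\xi$ is i.i.d. and independent of $e$.

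*Step 1: existence.* The stationary processes $Z$ with $\mathbb E\|Z(0)\|^2_{w(0)}<\infty$ form a Hilbert space. Those with values in $\Omega$ form a nonempty, bounded, closed, convex subset. The map $(\mathcal TZ)(k)=T_k(Z(k-1))$ sends this subset into itself. By (7), (4) and stationarity,

$$\mathbb E\|(\mathcal TZ-\mathcal TZ')(0)\|_{w(0)}^2\le\mathbb E\|(Z-Z')(-1)\|_{w(-1)}^2=\mathbb E\|(Z-Z')(0)\|_{w(0)}^2 .$$

Browder's theorem gives a nonempty, closed, convex set of stationary equilibria. This proves (ii). Fix one of them, $\bar x$.

*Step 2: differences become nearly constant.* Let $(x(k))_{k\ge0}$ be a bounded adapted trajectory. Put $d=x-\bar x$ and $v_k=d_1(k)$. By (7) and (4),

$$\mathbb E[V(k)+D(k)\mid\mathcal F_{k-1}]\le V(k-1).$$

So $V(k)$ converges almost surely and $\mathbb ED(k)\to0$. We claim that, for each fixed $l\ge0$,

$$d(k+l)-\mathbf 1\otimes v_k\to0\quad\text{in probability.}\tag{8}$$

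The positive variable $w_i(k)a_{ii}(k)$ has a law independent of $k$. Hence $d_i(k)-d_i(k-1)\to0$ in probability.

Now let $\mathbb Ea_{ij}(0)>0$ and $\epsilon>0$. By ergodicity there are $L$ and $\eta>0$, independent of $k$, such that with probability at least $1-\epsilon$ some $l\in\{1,\dots,L\}$ has $w_i(k+l)a_{ij}(k+l)\ge\eta$. For that $l$,

$$\|d_i(k+l)-d_j(k+l-1)\|^2\le D(k+l)/\eta .$$

It follows that $d_i(k)-d_j(k)\to0$ in probability. Irreducibility now gives (8).

If $x$ is also stationary, the law of the left side of (8) does not depend on $k$, so it vanishes. By ergodicity, $d=\mathbf 1\otimes v$ with $v$ deterministic. This gives the stated description of the equilibria. The set $\mathcal K$ is compact and convex by Step 1.

*Step 3: a cluster point in $\mathcal K$.* Define

$$g_k(v)=\|T_k(\bar x(k-1)+\mathbf 1\otimes v)-\bar x(k)-\mathbf 1\otimes v\|_{w(k)},\qquad\bar g(v)=\mathbb Eg_0(v).$$

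By (7) these functions are 2-Lipschitz. The zero set of $\bar g$ is $\mathcal K$. For $l\ge1$, (7) also gives

$$g_{k+l}(v_k)\le\|d(k+l-1)-\mathbf 1\otimes v_k\|+\|d(k+l)-\mathbf 1\otimes v_k\| .$$

So $\mathbb Eg_{k+l}(v_k)\to0$, by (8) and boundedness. Let $B$ be a fixed ball that contains all $v_k$, and set

$$\epsilon_L=\mathbb E\sup_{v\in B}\Big|\frac1L\sum_{l=1}^Lg_{k+l}(v)-\bar g(v)\Big| .$$

This number does not depend on $k$. It tends to zero as $L\to\infty$, by the ergodic theorem applied on finite nets of $B$. Since $\limsup_k\mathbb E\bar g(v_k)\le\epsilon_L$ for every $L$, we get $\mathbb E\bar g(v_k)\to0$.

Along a subsequence, both $\bar g(v_k)$ and $d(k)-\mathbf 1\otimes v_k$ tend to zero almost surely. Hence, almost surely, $(d(k))$ has a cluster point $\mathbf 1\otimes v$ with $v\in\mathcal K$.

*Step 4: convergence.* Apply Step 2 with $\bar x+\mathbf 1\otimes v'$ in place of $\bar x$, for $v'$ in a countable dense subset of $\mathcal K$. Almost surely, $\|d(k)-\mathbf 1\otimes v'\|_{w(k)}$ converges for all these $v'$. This quantity is 1-Lipschitz in $v'$, so it converges for all $v'\in\mathcal K$. For the $v$ of Step 3 the limit is zero. This proves (5), and $v=\lim_k\sum_iw_i(k)d_i(k)$ is measurable.

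The law of $\min_iw_i(k)>0$ does not depend on $k$, so (5) implies convergence in probability in the Euclidean norm. If a persistent equilibrium exists, take it as $\bar x$. All stationary equilibria are then constant, and (iii) follows. ∎

### C. Proof of Theorem 1: necessity of (i)

*Step 1: an amplified direction.* Let

$$\delta(k)=\mathbb E[A(k+1)^\top w(k+1)\mid\mathcal F_k]-w(k).$$

If (i) fails, then $\mathbb E\|\delta(0)\|^2>0$ by Lemma 1. For $0<\epsilon\le\frac12$, put

$$u(k)=\mathbf 1+\epsilon\delta(k),\qquad\gamma_k=\frac{\langle u(k),A(k)u(k-1)\rangle_{w(k)}}{\|u(k)\|^2_{w(k)}} .\tag{9}$$

The entries of $u(k)$ lie in $[\frac12,\frac32]$, so $\gamma_k\in[\frac13,3]$. Let $m_k=w(k)^\top\delta(k)$. To first order in $\epsilon$, the numerator in (9) is $1+\epsilon m_k+\epsilon w(k)^\top A(k)\delta(k-1)$ and the denominator is $1+2\epsilon m_k$. Thus, with an absolute implied constant,

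$$\ln\gamma_k=\epsilon\big(w(k)^\top A(k)\delta(k-1)-m_k\big)+O\big(\epsilon^2(\|\delta(k-1)\|^2+\|\delta(k)\|^2)\big).\tag{10}$$

By the definition of $\delta$,

$$\mathbb E[w(k)^\top A(k)\delta(k-1)\mid\mathcal F_{k-1}]=m_{k-1}+\|\delta(k-1)\|^2 .\tag{11}$$

Hence $\mathbb E\ln\gamma_0=(\epsilon+O(\epsilon^2))\,\mathbb E\|\delta(0)\|^2$. Fix $\epsilon$ such that $\mathbb E\ln\gamma_0>0$.

In both games below, $f_i=0$ and $\mathcal X(k)$ is a segment in the interior of $\Omega$. Such a segment is described by $2Nn$ affine inequalities. The map $T_k$ is $A(k)$ followed by the $w(k)$-orthogonal projection onto it.

*Step 2: (iii) fails.* Take $n=1$, $\Omega_i=[-2,2]$ and $\mathcal X(k)=\{tu(k):|t|\le\xi_k\}$. The only persistent equilibrium is $0$. From $x(0)=\mathbf 1$ we obtain $x(k)=t_ku(k)$, with $t_1>0$ and $t_k=\min\{\xi_k,\gamma_kt_{k-1}\}$ for $k\ge2$. Therefore

$$t_k\ge\min\{t_1\gamma_2\cdots\gamma_k,\ \bar t_k\},\qquad\bar t_k:=\inf_{j\le k}\xi_j\gamma_{j+1}\cdots\gamma_k .$$

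By the ergodic theorem, $\gamma_2\cdots\gamma_k\to\infty$. Since $\mathbb E|\ln\xi_0|<\infty$, the terms in the infimum also tend to infinity as $j\to-\infty$. So $\bar t_k$ is positive, with a law independent of $k$. Hence $x(k)$ does not tend to $0$ in probability.

*Step 3: (ii) fails.* We use the amplification to push every solution to an endpoint of a moving segment. We then turn the segment at random, so that the past cannot determine which endpoint it is.

Take $n=2$ and unit vectors $\nu_0,\nu_1,\nu_2\in\mathbb R^2$ with pairwise inner products $-\frac12$. From $\xi_k$, generate a fair sign $\zeta_k$ and an independent label $b_k\in\{0,1,2\}$ with probabilities $(1-2p,p,p)$. Let $\chi_k=1$ if $b_k\ne b_{k-1}$, and $\chi_k=0$ otherwise. Put

$$\kappa_k=\nu_{b_k}^\top\nu_{b_{k-1}}=(-\tfrac12)^{\chi_k},\qquad\beta_k=4^{-\chi_k}\gamma_k,\qquad\lambda_k=\frac{\langle\mathbf 1,u(k)\rangle_{w(k)}}{\|u(k)\|^2_{w(k)}}\ge\frac23 .$$

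Since $\mathbb E\chi_0\le4p$, we can fix $p\in(0,\frac13]$ with $\mathbb E\ln\beta_0>0$. Then

$$\rho_k:=\inf_{j\le k}\beta_{j+1}\cdots\beta_k\in(0,1]$$

is stationary and satisfies $\rho_k=\min\{1,\beta_k\rho_{k-1}\}$. In particular, $r_k:=\beta_k\rho_{k-1}/\rho_k\ge1$.

Next, consider the recursion

$$\mu_k=\kappa_k\mu_{k-1}-\chi_k\zeta_k\beta_k\rho_{k-1}/\lambda_k .$$

If $\chi_k=0$, it leaves $\mu$ unchanged. If $\chi_k=1$, it multiplies $\mu$ by $-\frac12$ and adds a term of modulus at most $\frac98$. Iterating it backward therefore gives a stationary solution with $|\mu_k|\le\frac94$.

Let $\Omega_i=[-4,4]^2$ and

$$\mathcal X(k)=\big\{(\mu_k\mathbf 1+s\rho_ku(k))\otimes\nu_{b_k}:\ |s|\le1\big\}.$$

Suppose that a stationary equilibrium exists, and let $s_k$ be its coordinate on this segment. Computing the projection gives

$$
s_k=\mathrm{clip}\Big(\frac{(\kappa_k\mu_{k-1}-\mu_k)\lambda_k+\kappa_k\gamma_k\rho_{k-1}s_{k-1}}{\rho_k}\Big)=
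\begin{cases}\mathrm{clip}(r_ks_{k-1}),&\chi_k=0,\\ \mathrm{clip}\big(r_k(\zeta_k-2s_{k-1})\big),&\chi_k=1.\end{cases}
$$

We apply Lemma 3 with $\eta_k=\xi_k$, $\psi_k=(-1)^{\chi_k}$ and $\mathcal E$ generated by $e$.

- If $|s_{k-1}|=1$, then $s_k=\psi_ks_{k-1}$, because $r_k\ge1$. This is (b).
- For any $s_{k-1}$, one value of $\zeta_k$ gives $|\zeta_k-2s_{k-1}|\ge1$. The label changes with conditional probability at least $2p$. This gives (a).
- Given $b_0$ and $b_3$, the number of label changes can have either parity. With $a,b,c$ distinct, compare $(a,a,a,a)$ with $(a,b,c,a)$, and $(a,a,a,b)$ with $(a,a,c,b)$. So $\lambda=1-2p^2$ is admissible.

Lemma 3 shows that $(s_k)$ cannot exist. ∎

### D. Proof of Theorem 2

In case (a), the map $x(k-1)\mapsto x(k)$ defined by (6) is single-valued and nonexpansive in $\|\cdot\|_w$. Step 1 of Appendix B applies without change.

For (b), all inner products and norms are weighted by $w$. Since $F$ is not monotone, there are an interior point of $\Omega$, which we take as the origin, and a unit vector $\nu(0)$ with $\langle\nu(0),DF(0)\nu(0)\rangle<0$. Fix a plane containing $\nu(0)$, and let $\nu(\theta)$ be the rotation of $\nu(0)$ by the angle $\theta$ in that plane.

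Choose a closed ball $B\subset\mathrm{int}\,\Omega$ around $0$ and constants $\mu,\Lambda>0$ such that, on $B$,

$$\|F\|,\|DF\|\le\Lambda,\qquad\langle\nu(\theta),DF\,\nu(\theta)\rangle\le-\mu\quad\text{for all small }|\theta|.$$

Put $G=\mathrm{Id}+\tau F$, $m=\lceil\tau^{-2/3}\rceil$ and $\varphi=\pi/(2m)$. Throughout, $\tau$ is sufficiently small.

Let $\mathcal X(k)=[y_-,y_+]\subset B$ have unit direction $\nu$. Then $\langle G,\nu\rangle$ increases strictly along this segment. So (6) has a unique solution, and

$$x(k)=y_\pm\quad\text{whenever}\quad\pm\langle x(k-1)-G(y_\pm),\nu\rangle\ge0 .\tag{12}$$

*Step 1: a double step.* Let $\nu,\nu',\nu''$ be unit vectors in the plane, with angle $\varphi$ between consecutive ones. Let $0<r\le\tau$ and $|t_0|\le\tau$. We claim that there is a segment $S'\subset B$ such that the constraint $S'$, followed by $S''=[-r,r]\nu''$, sends

$$t\nu\mapsto\pm r\nu''\quad\text{whenever}\quad\pm(t-t_0)\ge r^-,\qquad r^-:=r\,\frac{(1+\tau\lambda')(1+\tau\lambda'')}{\cos^2\varphi}.\tag{13}$$

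Here $\lambda'$ is the average of $\langle\nu',DF\,\nu'\rangle$ over $S'$, and $\lambda''$ is that of $\langle\nu'',DF\,\nu''\rangle$ over $S''$.

To prove this, write $\langle G(\pm r\nu''),\nu''\rangle=a\pm r(1+\tau\lambda'')$, where $|a|\le\tau\Lambda$. Let $\nu^\perp$ be the unit vector in the plane that is orthogonal to $\nu''$ and has $\langle\nu^\perp,\nu'\rangle=\sin\varphi$. Let $S'$ have the endpoints

$$y_\pm=a\nu''+z\nu^\perp\pm\frac{r(1+\tau\lambda'')}{\cos\varphi}\,\nu',\qquad|z|\le\frac{(2\Lambda+1)\tau}{\sin\varphi}=O(\tau^{1/3}).$$

These points lie in $B$. For every such $z$ we have $\langle y_\pm,\nu''\rangle=\langle G(\pm r\nu''),\nu''\rangle$, so $S''$ sends $y_\pm$ to $\pm r\nu''$ by (12).

The number $\frac12\langle G(y_+)+G(y_-),\nu'\rangle$ differs from $z\sin\varphi$ by at most $2\tau\Lambda$. By continuity, it equals $t_0\cos\varphi$ for some admissible $z$. For that $z$ we have $\langle G(y_\pm),\nu'\rangle=(t_0\pm r^-)\cos\varphi$. Since $\langle t\nu,\nu'\rangle=t\cos\varphi$, (12) gives (13).

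*Step 2: four words.* We use two kinds of double step.

- A *rocking* step has directions $\nu(0),\nu(\varphi),\nu(0)$. Since $\varphi^2=O(\tau^{4/3})$, it has $r^-/r\le(1-\tau\mu)^2/\cos^2\varphi\le1-\tau\mu$.
- A *turning* step advances the angle by $\varphi$ twice. A run of $m$ turning steps takes $\nu(0)$ to $-\nu(0)$. The product of the ratios $r^-/r$ over any part of this run is at most $((1+\tau\Lambda)/\cos\varphi)^{2m}=1+O(\tau^{1/3})\le2$.

Choose $m'$ with $(1-\tau\mu)^{m'}\le\frac14$, and let $r_0=\tau/2$. For $\psi,\zeta\in\{\pm1\}$, the word $W(\psi,\zeta)$ begins with $m'$ rocking steps. It continues with $m$ rocking steps if $\psi=1$, and with $m$ turning steps if $\psi=-1$.

We construct its segments backward. The last double step has $r=r_0$, and each earlier one has $r$ equal to the $r^-$ of its successor. The first double step has $t_0=\zeta r_0/2$, and all others have $t_0=0$. Every $r$ is then at most $\tau$, as Step 1 requires, and the first double step has $r^-\le r_0/2$.

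By (13), $W(\psi,\zeta)$ sends $s\,r_0\nu(0)$ to a point $s^+r_0\nu(0)$, where

$$s^+=\psi\ \text{ if } s\ge\tfrac{\zeta+1}2,\qquad s^+=-\psi\ \text{ if } s\le\tfrac{\zeta-1}2 .\tag{14}$$

*Step 3: the environment.* Concatenate the words $W(\psi_j,\zeta_j)$, $j\in\mathbb Z$, where the pairs $\eta_j=(\psi_j,\zeta_j)$ are i.i.d. and uniform. Shift time by an independent phase, uniform over one word length. Let $e_k$ record the current word and the position in it. This is an irreducible finite Markov chain in its stationary regime.

Suppose that (6) has a stationary solution, and let $s_jr_0\nu(0)$ be its value at the end of word $j$. Let $\mathcal E$ be generated by the phase and by $\xi$. Then $(s_j)$ is adapted as in Lemma 3. By (14) it satisfies (b), and it satisfies (a) with $p=\frac12$. The signs are fair and independent, so $\lambda=0$. Lemma 3 gives a contradiction. ∎

### E. Proofs of Theorem 3 and Proposition 1

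Let $\eta$ be the least positive entry of the matrices in $\mathcal A$, and put $P(k,l)=A(k+1)^\top\cdots A(k+l)^\top$. Every product of $N-1$ matrices in $\mathcal A$ has entries at least $\eta^{N-1}$. Hence (3) holds and $\pi_i(k)\ge\eta^{N-1}$. Moreover, the norm of $P(k,l)$ on $\mathbf 1^\perp$ decays geometrically in $l$, uniformly over all sequences. Since $S\subset\mathbf 1^\perp$, this shows that $\varrho<1$.

*Proof of Theorem 3(a).* Let $z(k)=w(k)-\pi(k)$ and $\delta(k)=A(k+1)^\top w(k+1)-w(k)$. Both lie in $\mathbf 1^\perp$, and

$$\delta(k)=A(k+1)^\top z(k+1)-z(k),\qquad z(k)=-\sum_{l\ge0}P(k,l)\delta(k+l).$$

By Young's convolution inequality, $z$ is square summable if and only if $\delta$ is.

Suppose that both are. Let $d=x-\bar x$, where $\bar x$ is a persistent equilibrium. For large $k$ we have $w_i(k)\ge\eta^{N-1}/2$. Self-loops and strong connectivity then give $\max_{i,j}\|d_i(k-1)-d_j(k-1)\|=O(\sqrt{D(k)})$. Since $d$ is bounded and $\mathbf 1^\top\delta=0$, (7) yields a constant $K$ such that, for large $k$,

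$$
\begin{aligned}
V(k)+D(k)-V(k-1)&\le\sum_j\delta_j(k-1)\big(\|d_j(k-1)\|^2-\|d_1(k-1)\|^2\big)\\
&\le\tfrac12D(k)+K\|\delta(k-1)\|^2 .
\end{aligned}
$$

So $\sum_kD(k)<\infty$. The diagonal terms of $D(k)$ give $x(k)-x(k-1)\to0$.

Suppose instead that $\sum_k\|\delta(k)\|^2=\infty$. Define $u$ and $\gamma$ by (9). Identity (11) now holds without the expectation, so the terms $m_k$ in (10) telescope. For small $\epsilon$ we get $\gamma_2\cdots\gamma_k\to\infty$.

Take $n=1$, $f_i=0$, $\Omega_i=[-2,2]$ and $\mathcal X(k)=\{tu(k):|t|\le\rho_k\}$. The origin is a persistent equilibrium. From $x(0)=\mathbf 1$ we have $x(k)=t_ku(k)$, with $t_1>0$ and $t_k=\min\{\rho_k,\gamma_kt_{k-1}\}$. Define the bounds recursively: $\rho_k=\frac14$ if $k\ge2$ and $t_{k-1}=1$, and $\rho_k=1$ otherwise.

Then $t_k=1$ infinitely often. After each such time, every coordinate falls from at least $\frac12$ to at most $\frac38$. So the weights are not settling. ∎

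*Proof of Theorem 3(b).* Let $L(k)=\lceil\ell\ln k\rceil$. Suppose first that $2\ell\ln(1/\varrho)>1$. Fix $p\in\Pi$ and take $w(k)=P(k,L(k))p$. Since $\pi(k)=P(k,L(k))\pi(k+L(k))$, we have $\|w(k)-\pi(k)\|\le2\varrho_{L(k)}$. This is square summable because $\varrho_l^{1/l}\to\varrho$.

Suppose now that $2\ell\ln(1/\varrho)\le1$, and fix any rule with this look-ahead. Choose $p_0,\dots,p_r\in\Pi$ such that the differences $p_j-p_0$ span $S$. There is $\kappa>0$ such that

$$\max_j\|P(p_j-p_0)\|\ge4\kappa\|P|_S\|\quad\text{for every matrix }P.$$

By the uniform geometric decay, there are nonempty words $W_0,\dots,W_r$ over $\mathcal A$ such that every sequence starting with $W_j$ has $\|\pi(0)-p_j\|\le\kappa$.

We build a sequence in stages. Suppose that $A(1),\dots,A(k)$ have been chosen. Append $L(k)$ matrices such that $P=P(k,L(k))$ has $\|P|_S\|\ge\varrho^{L(k)}$. This determines $w(k)$, and some $j$ satisfies $\|Pp_j-w(k)\|\ge2\kappa\|P|_S\|$. Append $W_j$. Whatever follows, we have $\|\pi(k)-Pp_j\|\le\kappa\|P|_S\|$, and hence

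$$\|\pi(k)-w(k)\|^2\ge\kappa^2\varrho^{2L(k)}\ge\kappa^2\varrho^2/k .$$

The $i$-th stage starts at time $O(i\ln i)$, so these lower bounds have an infinite sum. By part (a), the rule is not settling for this sequence. ∎

*Proof of Proposition 1.* We have $\theta_i(k)\in(0,1]$. The added term has zero gradient at $y=x_i(k-1)$, so the fixed points do not change. Let

$$\omega(k)=2\cdot\mathbf 1-h(k),\qquad B(k)=I-\mathrm{diag}(\theta(k))\,(I-A(k)).$$

The matrix $B(k)$ is row stochastic, with diagonal at least $\eta$. Completing the square shows that the modified step is (2) with network $B(k)$, weights $\omega(k)$ and costs $\theta_i(k)\bar f_i$. The proof of Lemma 2 applies to these data. Furthermore,

$$B(k)^\top\omega(k)=\omega(k)-(I-A(k))^\top h(k-1)=\omega(k-1).$$

So (7) telescopes for $d=x-\bar x$. Since $\omega_i(k)\ge1$, its diagonal terms give the claim. ∎
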